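# The minimal chordal product of a random Grassmannian code, below and beyond the Gilbert–Varshamov bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that $K$ independent uniform $M$-dimensional subspaces of $\mathbb C^T$ have all their pairwise chordal product determinants at least $\delta$. Here $T\ge 2M\ge4$ are fixed and $K\to\infty$. For $T=2M$ we find the exact asymptotics of the logarithm of this probability, for every $\delta$ up to a constant multiple of the largest possible value. In that case, exceeding the Gilbert–Varshamov bound by a factor much larger than $\log K$ is, to leading exponential order, as unlikely as attaining the optimal order. Consequently, random coding with expurgation jumps from the Gilbert–Varshamov exponent to the optimal one at $K^{M+o(1)}$ samples. For $T>2M$ we find the logarithm up to a constant factor over the same range, and its exact asymptotics at both ends.

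## 1 Introduction and statement of the main results

Fix integers $M\ge2$ and $T\ge2M$. Let $\mathbb G=\mathbb Gr(M,\mathbb C^T)$ be the complex Grassmannian, with its invariant probability measure $\sigma$, and put
$$n=T-M,\qquad a=T-2M+1 .$$
For $X,Y\in\mathbb G$, let $y_1\le\dots\le y_M$ be the squared sines of their principal angles. If $\mathbf X,\mathbf Y$ are orthonormal bases of $X,Y$, the *chordal product* of the pair is
$$D(X,Y)=\det(\mathbf I_M-\mathbf X^H\mathbf Y\mathbf Y^H\mathbf X)=y_1\cdots y_M .$$
We call $X_1,\dots,X_K$ a *$\delta$-code* if $D(X_i,X_j)\ge\delta$ for all $i\ne j$.

Álvarez-Vizoso, Beltrán, Cuevas, Santamaría, Tuček and Peters [1, Th. 1] proved that the chordal product of a uniform random pair is a product of independent variables $\mathrm{Beta}(m,M)$, $m=a,\dots,n$. Its distribution function $F$ therefore satisfies $F(\delta)\sim c\,\delta^a$ as $\delta\to0$. They deduced a Gilbert–Varshamov bound: there is a $\delta$-code with $K$ points whenever $KF(\delta)\le1$.

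This paper passes from one random pair to a whole random code. We study
$$P_K(\delta)=\sigma^{K}\{(X_1,\dots,X_K)\text{ is a }\delta\text{-code}\},\qquad I_K(\delta)=-\frac1K\log P_K(\delta).$$

### 1.1 The role of random codes in information theory

In noncoherent communication with $M$ transmit antennas, $N$ receive antennas and coherence time $T$, the messages are points of $\mathbb G$ [9]. At high signal-to-noise ratio, the probability of confusing $X$ with $Y$ is proportional to $D(X,Y)^{-N}$ [4]. A designer therefore wants $\delta$ as large as possible for a given $K$.

The Gilbert–Varshamov bound provides $\delta\asymp K^{-1/a}$. For a bound in the other direction, consider the distance $d(X,Y)=\|P_X-P_Y\|=\sqrt{y_M}$, where $P_X$ is the orthogonal projection and the norm is the operator norm. Balls of radius $r\le1$ have measure $\asymp r^{2Mn}$, and $d\ge D^{1/(2M)}$. Hence every $\delta$-code has $\delta\le CK^{-1/n}$. Known lattices from division algebras attain this order (Lemma 5).

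Since $a<n$, there is a polynomial gap between the two bounds. Our results measure how rare the codes in this gap are, and how many samples a random method needs in order to reach them.

### 1.2 Main results of the paper

For $t,\ell>0$ define
$$\Phi(t,\ell)=\min_{0\le x\le1}\Big(\frac{tx^2}{2}+(1-x)\ell\Big)=\begin{cases}t/2,&t\le\ell,\\[2pt] \ell-\ell^2/(2t),&t\ge\ell.\end{cases}$$
Positive constants $c,C$ may depend on $M,T$, and on $\varepsilon$ where it appears. The constant $c_0=c_0(M,T)$ is fixed throughout.

**Theorem 1.** *Let $T=2M\ge4$. As $K\to\infty$, uniformly for $0<\delta\le c_0K^{-1/M}$,*
$$I_K(\delta)=(1+o(1))\,\Phi\big(KF(\delta),\,(M-1)\log K\big).$$

Thus the $\binom K2$ constraints behave, to leading order, as if they were independent, exactly until $KF(\delta)=(M-1)\log K$. Once $K\delta/\log K\to\infty$, the probability is $K^{-(M-1+o(1))K}$ for every $\delta$ up to the optimal order. In the proof, the variable $x$ in $\Phi$ is the fraction of codewords placed by a random greedy process. The other codewords are placed near the points of an arithmetic code.

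Theorem 1 is the case $a=1$ of the following result.

**Theorem 2.** *Let $T\ge2M\ge4$, and write $t=KF(\delta)$ and $\ell=(M-1)\log K$. As $K\to\infty$, uniformly for $0<\delta\le c_0K^{-1/n}$,*
$$(1-o(1))\,\Phi(t,\ell/a)\le I_K(\delta)\le(1+o(1))\,\Phi(t,\ell),\tag{1}$$
$$I_K(\delta)\ge n(M-1)\log(K\delta^{n-1})-C\log\log K.\tag{2}$$
*In particular, within this range, $I_K(\delta)\sim t/2$ if $t\le\ell/a$, and $I_K(\delta)\sim\ell$ if $\delta=K^{-1/n-o(1)}$.*

For $T>2M$ and intermediate $\delta$, the two sides of (1) differ asymptotically by a factor of at most $a$. We do not determine the exact constant there.

Random coding with expurgation draws $L\ge K$ independent uniform points and keeps the best $K$ of them. Let $\delta_{K,L}$ be the largest $\delta$ for which the sample contains a $\delta$-code with $K$ points.

**Corollary 1.** *Let $T\ge2M\ge4$ and $\varepsilon>0$. Each of the following holds with probability tending to $1$ as $K\to\infty$.*

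1. *If $L\le K^{1+(M-1)/a-\varepsilon}$, then $\delta_{K,L}\le C(K^{-1}\log K)^{1/a}$.*
2. *If $L\le K^{M-\varepsilon}$, then $\delta_{K,L}\le K^{-1/n-\varepsilon/(Mn^2)}$.*
3. *If $L\ge CK^M$, then $\delta_{K,L}\ge c_0K^{-1/n}$.*

For $T=2M$ this is an all-or-nothing law. With $K^{M-\varepsilon}$ samples, no selection rule improves on the Gilbert–Varshamov bound by more than a logarithmic factor. With $CK^M$ samples, the optimal order is already available.

The same estimates restrict every code, random or not.

**Theorem 3.** *Let $T\ge2M\ge4$ and $\varepsilon\in(0,1)$. For all sufficiently small $\delta$ there is a family of at most $\exp(C\delta^{-a}\log^2(1/\delta))$ subsets of $\mathbb G$, each of measure at most $2\delta^{(M-1)(1-\varepsilon)}$, such that every $\delta$-code is contained in one of them.*

If a code has $K\ge\delta^{-a-\varepsilon}$ points, then $o(K)$ bits thus suffice to confine all of them to a set of polynomially small measure.

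**Example 1.** For $T=4$ and $M=2$ we have $F(\delta)\sim6\delta$. For fixed $z>0$, Theorem 1 gives
$$\lim_{K\to\infty}\frac{-\log P_K(zK^{-1}\log K)}{K\log K}=\begin{cases}3z,&z\le1/6,\\ 1-1/(12z),&z\ge1/6.\end{cases}$$
Expurgation from $K^{1.99}$ samples gives $\delta=O(K^{-1}\log K)$. From $CK^2$ samples it gives $\delta\asymp K^{-1/2}$.

**Example 2.** The hypothesis $M\ge2$ is needed. In projective space there are $2K$ balls of measure $c/K$ whose mutual squared distances are at least $cK^{-1/(T-1)}$. So for $M=1$ the quantity $I_K$ stays bounded up to the optimal order, and $CK$ samples suffice.

### 1.3 Historical discussion

Gilbert–Varshamov bounds for the chordal distance go back to Barg and Nogin [2]. For the chordal product, the only earlier distributional results that we know concern one pair, as in [1]. With a union bound, they describe random codes while $K^2F(\delta)$ is small.

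The closest work on whole codes is over finite fields, where the analogous objects are partial spreads. Gruica and Ravagnani [8] found the size at which a random family stops being a partial spread. Mattheus and Van de Voorde [15] bounded the number of large partial line spreads, and of large partial plane spreads in $PG(5,q)$, by the method of Kleitman and Winston [13]. They point out that the usual eigenvalue estimate is inadequate for $M\ge3$. A plateau similar to that of Corollary 1 is known for Sidon sets in random sets of integers [14].

Several of our tools come from elsewhere:

- Lemma 4 is a continuous form of the Kleitman–Winston argument.
- Lemma 6 adapts the one-sided control of degrees and codegrees due to Campos, Jenssen, Michelen and Sahasrabudhe [5], with a reweighting in the style of Johansson [12].
- The lattices in Lemma 5 are those of coherent space–time coding [7, 10].
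- The spectrum in Lemma 1 is known from the theory of the $\mathrm{Sin}^\lambda$ transform [16]. We include a short derivation.

The main new ingredient is Proposition 1. It gives the small-value asymptotics of the chordal product for densities concentrated on sets of polynomially small measure.

## 2 Distribution of the chordal product on a small set

For $X\in\mathbb G$ and a Borel set $A\subset\mathbb G$, put
$$\mathcal N_\delta(X)=\{Y:D(X,Y)<\delta\},\qquad e_\delta(A)=\int_A\sigma(A\cap\mathcal N_\delta(X))\,d\sigma(X).$$
Our aim is to bound $e_\delta(A)$ from below. We use the classical fact [11] that the squared sines of a uniform pair have density proportional to
$$\Delta(y)^2\prod_iy_i^{T-2M},\tag{3}$$
where $\Delta$ is the Vandermonde determinant. A unitarily invariant law on pairs is determined by the law of $y$.

### 2.1 The case $T=2M$

Write $(z)_k=z(z+1)\cdots(z+k-1)$. By [1, Th. 1], for $\operatorname{Re}s<1$,
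$$W(s):=\mathrm E[D^{-s}]=\prod_{m=1}^M\frac{(m)_M}{(m-s)_M}.$$
This rational function has degree $-M^2$ and no zeros. Its only pole in $\operatorname{Re}s<2$ is at $s=1$, where $W(s)\sim\kappa/(1-s)$ with $\kappa>0$.

Let $f\in L^2(\sigma)$ be a probability density, and define
$$G(s)=\frac1{W(s)}\iint D(X,Y)^{-s}f(X)f(Y)\,d\sigma\,d\sigma,\qquad \operatorname{Re}s<1.$$

**Lemma 1.** *The function $G$ extends continuously to $\operatorname{Re}s\le M$, holomorphically in the interior, and $|G(s)|\le\|f\|_2^2$ on this half-plane.*

*Proof.* The space $L^2(\sigma)$ is the orthogonal sum of inequivalent irreducible subspaces $H_{\mathbf k}$, indexed by integers $k_1>\dots>k_M\ge0$. Their zonal functions $\phi_{\mathbf k}$ satisfy $|\phi_{\mathbf k}|\le1$ and are constant multiples of $\det(p_{k_j}(y_i))/\Delta(y)$, where $p_k(y)$ is the Legendre polynomial of degree $k$ evaluated at $1-2y$ [3, 11]. The constants correspond to $k_j=M-j$.

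The integrable kernel $D^{-s}$ acts on $H_{\mathbf k}$ as the scalar $\mathrm E[D^{-s}\phi_{\mathbf k}]$. By (3) and Andréief's identity, this scalar equals, up to a factor independent of $s$, the determinant with entries
$$\int_0^1y^{i-1-s}p_{k_j}(y)\,dy=\frac{(s+1-i)_{k_j}}{(i-s)_{k_j+1}},\qquad 1\le i,j\le M.$$
For noninteger $s$, this entry can be written as
$$\frac{\Gamma(i-s)}{\Gamma(s+1-i)}\cdot\frac{\Gamma(k_j+1-M+s)}{\Gamma(k_j+1+M-s)}\prod_{m=i+1}^M\Big[(k_j+\tfrac12)^2-(m-s-\tfrac12)^2\Big].$$
The last product is a monic polynomial of degree $M-i$ in $(k_j+\frac12)^2$. After the row and column factors are extracted, a Vandermonde determinant independent of $s$ remains. Dividing by the case $k_j=M-j$ gives
$$r_{\mathbf k}(s):=\frac{\mathrm E[D^{-s}\phi_{\mathbf k}]}{W(s)}=b_{\mathbf k}\prod_{j=1}^M\ \prod_{m=M-j+1}^{k_j}\frac{m-(M-s)}{m+(M-s)}$$
for some constant $b_{\mathbf k}$.

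For real $s<1$ we have $|r_{\mathbf k}(s)|\le1$. Letting $s\to-\infty$ shows that $|b_{\mathbf k}|\le1$. Each factor of the product has modulus at most $1$ when $\operatorname{Re}s\le M$. The lemma now follows from $G(s)=\sum_{\mathbf k}r_{\mathbf k}(s)\|f_{\mathbf k}\|_2^2$, where $f_{\mathbf k}$ is the component of $f$ in $H_{\mathbf k}$. $\square$

For a unit vector $u$, let $\mathcal Rf(u)$ be the mean of $f$ over the subspaces containing $u$. We give the sphere its uniform probability measure. Then $\mathcal Rf$ has mean $1$, so $\|\mathcal Rf\|_2\ge1$.

**Lemma 2.** *We have $G(1)=\|\mathcal Rf\|_2^2$. For $0<s<1$ we have $G(s)\le C_sG(1)$, where $C_s$ does not depend on $f$.*

*Proof.* For $0<s<1$, the number $r_{\mathbf k}(s)$ is the mean of $\phi_{\mathbf k}$ for the probability density proportional to
$$y_1^{-s}\,\Delta(y_2,\dots,y_M)^2\prod_{i\ge2}y_i^{-s}(y_i-y_1)^2,\qquad y_1\le\dots\le y_M.$$
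The factors other than $y_1^{-s}$ are bounded, and $(1-s)y_1^{-s}dy_1$ tends to the point mass at $0$ as $s\uparrow1$. So these laws converge to the law with $y_1=0$ and density proportional to $\Delta(y_2,\dots,y_M)^2\,y_2\cdots y_M$.

By (3) for $\mathbb Gr(M-1,\mathbb C^{2M-1})$, this is the law of the squared sines of two subspaces chosen independently through a common uniform line. Hence $r_{\mathbf k}(1)$ is the eigenvalue of $\mathcal R^*\mathcal R$ on $H_{\mathbf k}$, which proves the first claim.

For the second claim, fix $X,Y$ with $y_1>0$, and choose independent uniform unit vectors $u\in X$ and $u'\in Y$. Then $\operatorname{dist}(u,Y)^2=\sum_iw_iy_i$ with $w$ uniform on the simplex. Moreover,
$$1-|\langle u,u'\rangle|^2\le\operatorname{dist}(u,Y)^2+\beta,$$
where $\beta\sim\mathrm{Beta}(M-1,1)$ is independent of $u$.

Consider the event that $\beta\le y_1$ and $w_i\le y_1/(My_i)$ for all $i\ge2$. It has probability $c\,y_1^{2M-1}/D$, and on it $1-|\langle u,u'\rangle|^2\le3y_1$. With $b=2M-2+s$, and since $y_1\ge D$, we obtain
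$$\mathrm E_{u,u'}\big(1-|\langle u,u'\rangle|^2\big)^{-b}\ge c\,\frac{y_1^{1-s}}{D}\ge c\,D^{-s}.$$
Integration against $f(X)f(Y)\ge0$ gives
$$W(s)G(s)\le C\iint\frac{\mathcal Rf(u)\,\mathcal Rf(u')}{(1-|\langle u,u'\rangle|^2)^b}\,du\,du'\le C_s\|\mathcal Rf\|_2^2.$$
The last step is Schur's test. The kernel is integrable because $b<2M-1$. $\square$

**Proposition 1.** *Let $T=2M$ and $\varepsilon\in(0,1)$. Let $F_f$ be the distribution function of $D(X,Y)$ when $X,Y$ are independent with density $f$. If $0<x\le1$ and $\|f\|_2^2\le x^{-(M-1)(1-\varepsilon)}$, then*
$$F_f(x)=\kappa\,\|\mathcal Rf\|_2^2\;x\,\big(1+O(x^{\varepsilon/4})\big),$$
*with an implied constant depending only on $M$ and $\varepsilon$.*

*Proof.* Let $\eta=\varepsilon/(8M)$. For $0<\operatorname{Re}s<1$ we have $\int_0^\infty F_f(x)x^{-s-1}dx=W(s)G(s)/s$. Apply Mellin inversion and move the contour to $\operatorname{Re}s=3/2$. This is allowed by Lemma 1 and the decay of $W$, and it gives
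$$F_f(x)=\kappa G(1)x+\frac1{2\pi i}\int_{\operatorname{Re}s=3/2}W(s)G(s)x^s\,\frac{ds}s.\tag{4}$$

The function $G(s)/(M+1-s)^{M^2}$ is bounded on the strip $1-\eta\le\operatorname{Re}s\le M$. On the right edge its modulus is at most $\|f\|_2^2$. On the left edge its modulus is at most $CG(1)$, by Lemma 2 and the inequality $|W(s)G(s)|\le W(1-\eta)G(1-\eta)$. The three-lines theorem therefore gives, on $\operatorname{Re}s=3/2$,
$$|G(s)|\le C|s|^{M^2}G(1)\,\|f\|_2^{2\vartheta},\qquad \vartheta=\frac{1/2+\eta}{M-1+\eta}\le\frac1{2(M-1)}+\eta.$$
Here we used $G(1)\ge1$.

Take the geometric mean of this bound and the bound $\|f\|_2^2$, with weights $1-\eta$ and $\eta$. Since $\|f\|_2\ge1$, we get
$$|W(s)G(s)|\le C|s|^{-\eta M^2}G(1)\,\|f\|_2^{2(\vartheta+\eta)}\le C|s|^{-\eta M^2}G(1)\,x^{-1/2+\varepsilon/4}.$$
The integral in (4) is thus $O(G(1)x^{1+\varepsilon/4})$. $\square$

### 2.2 The general case

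**Proposition 2.** *Let $T\ge2M$ and $\varepsilon\in(0,1)$. If $\delta$ is sufficiently small, then every Borel set $A$ with $\sigma(A)\ge\delta^{(M-1)(1-\varepsilon)}$ satisfies*
$$e_\delta(A)\ge(1-\varepsilon)F(\delta)\,\sigma(A)^2.$$

*Proof.* Let $V$ be uniform in $\mathbb Gr(2M,\mathbb C^T)$, and let $\sigma_V$ be the uniform measure on its $M$-dimensional subspaces. By (3), for some constant $\kappa'$,
$$d\sigma(X)\,d\sigma(Y)=\kappa'\,\mathrm E_V\big[D(X,Y)^{a-1}d\sigma_V(X)\,d\sigma_V(Y)\big].$$
Indeed, both sides are invariant and give the same law to $y$.

Put $v_0=\delta^{(M-1)(1-\varepsilon/2)}$. If $\sigma_V(A)\ge v_0$, then Proposition 1 applies in $V$ to $f=\mathbf 1_A/\sigma_V(A)$, with $\varepsilon/2$ in place of $\varepsilon$, for all $x\le\delta$. Integration by parts gives, uniformly in $A$ and $V$,
$$\int_0^\delta x^{a-1}dF_f(x)=(1+o(1))\,\|\mathcal Rf\|_2^2\,\frac{\kappa\delta^a}{a}.$$
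The choice $A=\mathbb G$ shows that $F(\delta)\sim\kappa'\kappa\delta^a/a$. For general $A$, we use $\|\mathcal Rf\|_2\ge1$, the identity $\mathrm E_V\sigma_V(A)=\sigma(A)$ and Cauchy–Schwarz:
$$\frac{e_\delta(A)}{F(\delta)}\ge(1-o(1))\,\mathrm E_V\big[\sigma_V(A)^2\,\mathbf 1_{\sigma_V(A)\ge v_0}\big]\ge(1-o(1))(\sigma(A)-v_0)^2.$$
Since $v_0=o(\sigma(A))$, the claim follows. $\square$

For smaller sets we use a weaker estimate that needs no hypothesis on the measure.

**Lemma 3.** *For every Borel set $A$ and every $\delta\in(0,1]$,*
$$e_\delta(A)\ge c\,\delta^{n-1}\sigma(A)^{2+\frac1{n(M-1)}}.$$

*Proof.* Let $\mathcal T_X$ be the set of unit vectors $u$ with $\operatorname{dist}(u,X)^2<\delta/4$. Its measure is $|\mathcal T_X|\asymp\delta^n$. If $\mathcal T_X$ meets $\mathcal T_Y$, then $D(X,Y)\le y_1<\delta$. By Cauchy–Schwarz,
$$\iint_{A\times A}|\mathcal T_X\cap\mathcal T_Y|\,d\sigma\,d\sigma\ge c\,\delta^{2n}\sigma(A)^2.\tag{5}$$

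Fix $X$, a vector $u\in\mathcal T_X$ and $r\le1/2$. A subspace $Y$ with $d(X,Y)\le r$ is the graph of a map $Z:X\to X^\perp$ of norm at most $2r$, and $\sigma$ has bounded density in these coordinates [1, Prop. 1]. We have $\|P_Xu\|\ge1/2$, and the condition $u\in\mathcal T_Y$ confines $ZP_Xu$ to a ball of radius $C\sqrt\delta$. Such $Y$ therefore have measure at most $C\delta^nr^{2n(M-1)}$.

It follows that the pairs with $d(X,Y)\le r$ contribute at most $C\delta^{2n}r^{2n(M-1)}\sigma(A)$ to (5). Choose $r^{2n(M-1)}$ to be a small constant times $\sigma(A)$. The other pairs then contribute at least half of the right side of (5). Each of them has $|\mathcal T_X\cap\mathcal T_Y|\le C\delta^{n+1}/r^2$, by Lemma 7 of the Appendix applied to $X^\perp$ and $Y^\perp$. Hence $e_\delta(A)\ge c\,\delta^{n-1}r^2\sigma(A)^2$. $\square$

## 3 Proof of Theorems 1 and 2

### 3.1 Upper bounds for the probability

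**Lemma 4.** *Let $q,v\in(0,1)$, and suppose that $e_\delta(A)\ge q\,\sigma(A)^2$ whenever $\sigma(A)\ge v$. Then*
$$P_K(\delta)\le\sum_{j=0}^K\binom Kj(1-v)^jv^{K-j}(1-q)^{\binom j2}.\tag{6}$$
*In particular,*
$$I_K(\delta)\ge\Phi\big(Kq,\log(1/v)\big)-2.\tag{7}$$

*Proof.* Let $J_k(A)$ be the $\sigma^k$-measure of the set of $\delta$-codes in $A^k$. Define
$$B_k(u)=\sum_{j=0}^k\binom kju^jv^{k-j}(1-q)^{\binom j2},\qquad\text{so that}\qquad B_k'(u)=kB_{k-1}((1-q)u).$$
We prove by induction on $k$ that $J_k(A)\le B_k(u)$ whenever $u\ge0$ and $\sigma(A)\le v+u$. This is clear if $k=0$ or $\sigma(A)\le v$. Since $B_k$ is increasing, we may assume that $\sigma(A)=v+u$ with $u>0$.

Let $A'$ be the set of $X\in A$ with $\sigma(A\cap\mathcal N_\delta(X))\ge qu$. From
$$q\,\sigma(A)^2\le e_\delta(A)\le qu\,\sigma(A)+\sigma(A')\sigma(A)$$
we get $\sigma(A')\ge qv$. Take an integer $m$ with $h=u/m\le qv$, and a set $S\subset A'$ of measure $h$. For $X\in S$ we have $\sigma(A\setminus\mathcal N_\delta(X))\le v+(1-q)u$. By the induction hypothesis,
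$$J_k(A)\le J_k(A\setminus S)+k\int_SJ_{k-1}(A\setminus\mathcal N_\delta(X))\,d\sigma(X)\le J_k(A\setminus S)+hB_k'(u).$$
Repeating this step $m$ times gives $J_k(A)\le v^k+h\sum_{i=1}^mB_k'(ih)$. The right side tends to $B_k(u)$ as $m\to\infty$. This completes the induction, and $A=\mathbb G$ gives (6).

For (7), use $(1-q)^{\binom j2}\le e^{-qj^2/2+K/2}$ and $\sum_j\binom Kj=2^K$. $\square$

*Proof of the left inequality in (1).* The quantity $I_K(\delta)$ increases with $\delta$, and $\Phi(t,\ell/a)=\ell/a-O(1)$ for $t\ge\log^2K$. So we may assume that $t\le\log^2K$. Then $\delta\le K^{-1/a+o(1)}$.

Fix a small $\varepsilon>0$. By Proposition 2, Lemma 4 applies for large $K$ with
$$q=(1-\varepsilon)F(\delta),\qquad v=e^{-(1-2\varepsilon)\ell/a}.$$
If $t\ge\sqrt{\log K}$, then (7) gives $I_K(\delta)\ge(1-2\varepsilon)\Phi(t,\ell/a)-2$, and the last term is negligible.

If $t\le\sqrt{\log K}$, insert $\binom j2\ge\binom K2-K(K-j)$ in (6). This gives
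$$P_K(\delta)\le e^{-q\binom K2}\big(1+v(e^{qK}-1)\big)^K.$$
Since $v(e^{qK}-1)\le vte^t=o(t)$, we get $I_K(\delta)\ge(1-2\varepsilon)t/2$. Letting $\varepsilon\to0$ finishes the proof. $\square$

*Proof of (2).* Put $q=K^{-1}\log^2K$ and $v=\big(q/(c\,\delta^{n-1})\big)^{n(M-1)}$, with $c$ from Lemma 3. If $v\ge1$, the right side of (2) is negative for a suitable $C$. Otherwise Lemma 4 applies. As $\log(1/v)=O(\log K)$, inequality (7) gives $I_K(\delta)\ge\log(1/v)-O(1)$, which is (2). $\square$

### 3.2 Lower bounds for the probability

We need two ways of placing codewords. The first is arithmetic.

**Lemma 5.** *Let $X_0\in\mathbb G$ and $r\in(0,1]$. There is $c_r>0$ with the following property. For every $K$, the closed ball of radius $r$ around $X_0$ contains $2K$ disjoint cells, each of measure at least $c_rK^{-M}$, such that $D(X,Y)\ge c_rK^{-1/n}$ whenever $X$ and $Y$ lie in different cells.*

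*Proof.* There is a lattice $\Lambda\subset\mathbb C^{n\times n}$ of rank $2n^2$ whose nonzero elements satisfy $|\det\lambda|\ge1$. Any order in a central division algebra of degree $n$ over $\mathbb Q(i)$ gives one; see [7] and [10, Prop. 2.3].

Choose $2K$ elements of $\Lambda$ of norm at most $R$, where $R\ge1$ and $R^{2n^2}\asymp K$. Let $Z_1,\dots,Z_{2K}$ be the matrices formed by their first $M$ columns, multiplied by $r/(2R)$.

The difference of two chosen elements has norm at most $2R$ and determinant of modulus at least $1$. Its least singular value is thus at least $(2R)^{1-n}$, and the product of its $M$ least singular values is at least $(2R)^{M-n}$. By interlacing, for $i\neq j$ the matrix $Z_i-Z_j$ has least singular value at least $r(2R)^{-n}$, and the product of its singular values is at least $r^M(2R)^{-n}$.

Identify $n\times M$ matrices with maps $X_0\to X_0^\perp$. Let the $i$-th cell consist of the graphs of the maps $Z$ with $\|Z-Z_i\|\le\frac r4(2R)^{-n}$. All these maps have norm at most $r$. By [1, Prop. 1], the cell has measure $\asymp(rR^{-n})^{2Mn}$, which is of order $K^{-M}$.

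Moving within two cells reduces each singular value of the difference by a factor of at most $2$. Finally, the graphs of maps $Z,Z'$ of norm at most $1$ have chordal product
$$\frac{\det\big((Z-Z')^H(\mathbf I+Z'Z'^H)^{-1}(Z-Z')\big)}{\det(\mathbf I+Z^HZ)}\ge4^{-M}\det\big((Z-Z')^H(Z-Z')\big).$$
For different cells this is at least $c\,r^{2M}R^{-2n}$, which is of order $K^{-1/n}$. $\square$

We take $c_0$ to be the constant $c_r$ for $r=1$. Note that $m\le K$ independent uniform points fall in distinct cells with probability at least
$$(c_rK^{1-M})^m.\tag{8}$$

The second way is a random greedy process.

**Lemma 6.** *Fix $0<\varepsilon\le1/(24aM)$. Let $\delta$ be sufficiently small and put $q=(1+5\varepsilon)F(\delta)$. Suppose that*
$$\sigma(\Omega)\ge1-\varepsilon,\qquad kF(\delta)\le\big(a(M-1)+\tfrac14\big)\log(1/\delta).$$
*Then $k$ independent uniform points form a $\delta$-code contained in $\Omega$ with probability at least $\frac12(1-\varepsilon)^{2k}(1-q)^{\binom k2}$.*

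*Proof.* Write $F=F(\delta)$ and $\mathcal N=\mathcal N_\delta$. With $\gamma$ from Lemma 8 of the Appendix, put
$$r^2=\delta^{1-1/(2Mn)},\qquad\tau=\delta^{\gamma/(4Mn)}.$$

*Test sets.* Take a $\delta^2$-net of $\mathbb G$ with at most $\delta^{-C}$ points. Since $D$ is Lipschitz, there is $\delta'=\delta+O(\delta^2)$ such that $\mathcal N(X)\subset\mathcal N_{\delta'}(X')$ when $X'$ is a net point nearest to $X$. We use the following test sets $S$, each with a cap $\lambda_S$:

- $S=\mathcal N_{\delta'}(X')$ for a net point $X'$, with $\lambda_S=(1+3\varepsilon)F$;
- $S=\mathcal N_{\delta'}(X')\cap\mathcal N_{\delta'}(Y')$ for net points with $d(X',Y')\ge r$, with $\lambda_S=\tau F$.

Call a measure $\nu$ *good* if $|\nu(\mathbb G)-1|\le\varepsilon$ and $\nu(S)\le\lambda_S$ for all test sets. Let $\nu_0$ be $\sigma$ conditioned on $\Omega$. We have $F(\delta')\sim F$, and by Lemma 8 the sets of the second kind have measure $O(\tau^2F)$. Hence $\nu_0(S)\le(1-\varepsilon/2)\lambda_S$ for every test set.

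*The process.* If $\nu_j$ is not good, put $\nu_{j+1}=\nu_j$. Otherwise let $\mu_j=\nu_j/\nu_j(\mathbb G)$ and $h_j(X)=\mu_j(\mathcal N(X))$, so that $h_j\le q$. Draw $X_{j+1}$ from $\mu_j$ and put
$$d\nu_{j+1}(X)=\frac{\mathbf 1[X_{j+1}\notin\mathcal N(X)]}{1-h_j(X)}\,d\nu_j(X).$$
For every Borel set $S$, the sequence $\nu_j(S)$ is a martingale. For $j\le k$, the hypotheses on $k$ and $\varepsilon$ give
$$\frac{d\nu_j}{d\sigma}\le(1-\varepsilon)^{-1}(1-q)^{-j}\le C\delta^{-a(M-1)-1/2}.\tag{9}$$
A ball of radius $2r$ has $\sigma$-measure $O(\delta^{Mn-1/2})$. Its $\nu_j$-measure is therefore at most
$$C\delta^{a+M(M-1)-1}\le C\delta F\le C\tau^2F.$$

*Concentration.* Let $S$ be a test set, or let $S=\mathbb G$ with $\lambda_S=2$. If $\nu_j$ is good, the increment $\nu_{j+1}(S)-\nu_j(S)$ is at most $2q\lambda_S$. Its conditional variance is at most
$$4\iint_{S\times S}\mu_j(\mathcal N(X)\cap\mathcal N(Y))\,d\nu_j\,d\nu_j\le8\tau F\lambda_S^2+Cq\tau^2F\lambda_S\le C\tau F\lambda_S^2.$$
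Here the two terms come from the pairs with $d(X,Y)\ge2r$ and $d(X,Y)<2r$, and the last step uses $\lambda_S\ge\tau F$.

We use the following inequality of Chung and Lu [6], as stated in [5, Th. 3.3]. If a martingale has increments at most $R$ and conditional variances at most $V$, then after $k$ steps it exceeds its initial value by $z\ge0$ or more with probability at most $\exp\big(-z^2/(2k(V+R^2))\big)$. For each test set this gives
$$\Pr\big(\nu_k(S)>\lambda_S\big)\le\exp\Big(-\frac{c}{\tau\log(1/\delta)}\Big).$$
These probabilities sum to $o(1)$. By Chebyshev's inequality, $|\nu_k(\mathbb G)-1|>\varepsilon$ has probability $O(\tau\log(1/\delta))=o(1)$.

So $\nu_k$ is good with probability at least $1/2$. On this event all the earlier measures are good too, and $X_1,\dots,X_k$ is almost surely a $\delta$-code in $\Omega$. By (9), the law of this tuple restricted to that event has density at most $(1-\varepsilon)^{-2k}(1-q)^{-\binom k2}$ with respect to $\sigma^k$. The lemma follows. $\square$

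*Proof of the right inequality in (1).* Fix a small $\varepsilon>0$ and let $K$ be large. We distinguish three ranges of $t$.

If $t\le\sqrt\varepsilon$, adding the points one at a time gives $P_K(\delta)\ge\prod_{j<K}(1-jF(\delta))$. Hence $I_K(\delta)\le t/(2(1-\sqrt\varepsilon))$.

If $t\ge\log^2K$, then (8) with $r=1$ gives $I_K(\delta)\le\ell+O(1)=(1+o(1))\Phi(t,\ell)$.

Suppose finally that $\sqrt\varepsilon\le t\le\log^2K$, so that $\delta=K^{-1/a+o(1)}$. Fix $X_0$, choose $\eta>0$ with $F(\eta)\le\varepsilon$, and put $\Omega=\{X:D(X,X_0)\ge\eta\}$. Choose $r$, depending only on $\eta$, such that $D(X,Y)\ge\eta/2$ whenever $X\in\Omega$ and $d(Y,X_0)\le r$.

The integer $k=\min(K,\lfloor\ell/F(\delta)\rfloor)$ satisfies the hypothesis of Lemma 6. Require the first $k$ points to form a $\delta$-code in $\Omega$, and the other $K-k$ points to fall in distinct cells of Lemma 5. Since $a<n$, we have $\delta\le\min(\eta/2,\,c_rK^{-1/n})$, so all $K$ points then form a $\delta$-code. Lemma 6 and (8) give
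$$KI_K(\delta)\le\log2+3\varepsilon k+(1+6\varepsilon)\frac{k^2F(\delta)}2+(K-k)(\ell+C).$$
The ratio $k/K$ is within $1/K$ of the minimizer $\min(1,\ell/t)$ in the definition of $\Phi$. Therefore
$$I_K(\delta)\le(1+7\varepsilon)\Phi(t,\ell)+4\varepsilon\le(1+7\varepsilon+8\sqrt\varepsilon)\,\Phi(t,\ell),$$
because $\Phi(t,\ell)\ge\sqrt\varepsilon/2$. Letting $\varepsilon\to0$ completes the proof of Theorem 2, and with it that of Theorem 1. $\square$

## 4 Proof of Corollary 1

A union bound over the subsets of size $K$ gives
$$\Pr(\delta_{K,L}\ge\delta)\le\exp\big(K[1+\log(L/K)-I_K(\delta)]\big).\tag{10}$$

For the first claim, choose $\delta$ with $KF(\delta)=C\log K$. If $C$ is large, (1) gives $I_K(\delta)\ge\big((M-1)/a-\varepsilon/2\big)\log K$ for large $K$. Then (10) tends to zero.

For the second claim, take $\delta=K^{-1/n-\varepsilon/(Mn^2)}$. By (2),
$$I_K(\delta)\ge\Big(M-1-\frac{(M-1)(n-1)}{Mn}\,\varepsilon-o(1)\Big)\log K,$$
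and (10) tends to zero again.

For the third claim, use the $2K$ cells of Lemma 5 with $r=1$. The probability that some $K$ of them all miss the sample is at most $4^K\exp(-c_0LK^{1-M})$. This tends to zero if $L\ge2K^M/c_0$. Outside this event, at least $K$ cells are occupied, and we keep one point from each of $K$ of them. $\square$

## 5 Proof of Theorem 3

Partition $\mathbb G$ into at most $\delta^{-C}$ Borel pieces of diameter at most $\delta^2$, listed in a fixed order. Call two pieces, possibly equal, *adjacent* if they contain points $X$ and $Y$ with $D(X,Y)<\delta/2$. Since $D$ is Lipschitz, for small $\delta$ no $\delta$-code meets two distinct adjacent pieces.

Put $v=\delta^{(M-1)(1-\varepsilon)}$. Given a $\delta$-code, we run the procedure of [13], starting from $A=\mathbb G$. While $\sigma(A)\ge v$, select the first piece of $A$ that maximizes the total measure of the pieces of $A$ adjacent to it. By Proposition 2 at scale $\delta/2$, this measure is at least $c\,\delta^a\sigma(A)$.

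- If the code misses the selected piece, remove that piece from $A$.
- Otherwise, record the piece, and remove it and all pieces adjacent to it from $A$.

At every stage the code is contained in the union of $A$ and the recorded pieces. Each recording multiplies $\sigma(A)$ by at most $1-c\,\delta^a$. So at most $C\delta^{-a}\log(1/\delta)$ pieces are recorded, and their total measure is $O(\delta^{4Mn-a}\log(1/\delta))$, which is at most $v$. The final union therefore has measure at most $2v$.

The set of recorded pieces determines the whole run, and hence this union. There are at most $\exp(C\delta^{-a}\log^2(1/\delta))$ possible sets of recorded pieces. $\square$

## Appendix A. Two volume estimates

**Lemma 7.** *Let $E,E'\subset\mathbb C^m$ be subspaces of dimension $p\le m-2$, with $\rho=\|P_E-P_{E'}\|>0$. For a uniform unit vector $z$ and all $\alpha,\alpha'>0$,*
$$\Pr\big(\|P_Ez\|^2<\alpha,\ \|P_{E'}z\|^2<\alpha'\big)\le C_m\,\alpha^p\min\Big(1,\frac{\alpha+\alpha'}{\rho^2}\Big).$$

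*Proof.* Some unit vector $e'\in E'$ can be written as $P_Ee'+\rho e$, with $e$ a unit vector orthogonal to $E$. On the event in question, $\rho|\langle z,e\rangle|\le\sqrt\alpha+\sqrt{\alpha'}$. The projection of $z$ onto $E\oplus\mathbb Ce$ has a bounded density, because $p+1<m$. The claim follows. $\square$

**Lemma 8.** *There is $\gamma=\gamma(M,T)\in(0,1]$ such that, for all $\delta>0$ and $X\ne Y$,*
$$\sigma\big(\mathcal N_\delta(X)\cap\mathcal N_\delta(Y)\big)\le C\delta^a\Big(\frac{\delta}{d(X,Y)^2}\Big)^{\gamma}.$$

*Proof.* Let $Z$ be spanned by a uniform orthonormal frame $z_1,\dots,z_M$, and let $Z'$ be spanned by its first $M-1$ vectors. The chordal product is a Gram determinant, so
$$D(Z,X)=U_X\operatorname{dist}(z_M,X+Z')^2,\qquad U_X=\prod_{m<M}\operatorname{dist}\big(z_m,X+\langle z_1,\dots,z_{m-1}\rangle\big)^2.$$
The factors of $U_X$ are independent with laws $\mathrm{Beta}(n-m+1,M)$. Hence $U_X$ has finite negative moments of every order below $a+1$. The same holds for $U_Y$.

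Given $z_1,\dots,z_{M-1}$, the vector $z_M$ is uniform on the sphere of $Z'^\perp$, a space of dimension $n+1$. This space contains $E=(X+Z')^\perp$ and $E'=(Y+Z')^\perp$, which almost surely have dimension $a\le n-1$.

Choose a unit vector of $Y$ whose component in $X^\perp$ is $d(X,Y)e$, with $\|e\|=1$. Applying $P_E-P_{E'}$ to it shows that
$$\|P_E-P_{E'}\|^2\ge d(X,Y)^2\beta,\qquad\beta=\|P_Ee\|^2.$$
Since $E$ is a uniform $a$-dimensional subspace of $X^\perp$, we have $\beta\sim\mathrm{Beta}(a,M-1)$.

Now apply Lemma 7 with $\alpha=\delta/U_X$ and $\alpha'=\delta/U_Y$. Using $\min(1,x)\le x^\gamma$ and $\alpha+\alpha'\le2\delta/(U_XU_Y)$, we obtain
$$\sigma\big(\mathcal N_\delta(X)\cap\mathcal N_\delta(Y)\big)\le C\delta^a\Big(\frac{\delta}{d(X,Y)^2}\Big)^\gamma\,\mathrm E\big[U_X^{-a-\gamma}U_Y^{-\gamma}\beta^{-\gamma}\big].$$
For small $\gamma$, Hölder's inequality bounds the expectation independently of $X$ and $Y$. $\square$
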